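\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\opnorm}[1]{\left\| #1 \right\|_{\mathrm{op}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\LM}{\mathcal{L}_{\mathrm{MRS}}}
\newcommand{\Sp}{\mathcal{V}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\sbreak}{\begin{center}$\blacklozenge\,\blacklozenge\,\blacklozenge$\end{center}}

\title{\bf Solving a Model of Neural Scaling Laws\\ with One Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maloney, Roberts and Sully computed the ridgeless test loss of a random feature model of neural scaling laws by summing planar diagrams. We give a short, elementary proof of their formula, with error bounds that hold at finite size for every covariance matrix. The proof has three steps: \emph{(i)} a transposition exchanges features with samples, \emph{(ii)} an inverse chi-squared moment performs the average over the larger of these two resources, and \emph{(iii)} a rotation of one Gaussian row into an independent copy of itself, followed by Jensen's inequality, gives the self-consistent equation for the smaller one. The argument uses no resolvents, concentration inequalities or limit theorems of random matrix theory.
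\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The test loss of a large language model falls as a power law in the number of parameters or of training samples, and it levels off when the other resource runs short \cite{kaplan}. Maloney, Roberts and Sully (MRS) \cite{mrs} reproduced this behavior in a model that can be solved. One draws $T$ Gaussian samples with covariance $\Lambda$ in an $M$-dimensional latent space, maps them to $N$ random linear features, and fits a random linear teacher by least squares.

Their main result is a formula for the averaged test loss without ridge or label noise. In terms of
\be
n \equiv \min(N,T)\,, \qquad m \equiv \max(N,T)\,,
\ee
and the scale $\sigma_w^2$ of the teacher, it reads
\be\label{eq:mrs}
\LM = \frac{\sigma_w^2}{2M}\,\frac{\Delta(n)}{1-n/m}\,,
\ee
where $\Delta(\mu)$, called $\Delta_{-1}$ in \cite{mrs}, is the positive solution of
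\be\label{eq:delta}
1 = \tr\left\{\frac{\Lambda}{\Delta(\mu)\,\id+\mu\Lambda}\right\}.
\ee
The formula is stated for general $\Lambda$, in the limit of large $N,T,M$ with fixed ratios and $N,T<M$. When the eigenvalues of $\Lambda$ follow a power law, it yields both the scaling law and the plateau.

A proof of \eqref{eq:mrs} has to answer three questions:
\begin{itemize}
\item Why is the loss symmetric in $N$ and $T$?
\item Why does the larger resource enter only through a factor that ignores the spectrum?
\item Why does the remaining factor solve \eqref{eq:delta}, and how accurately?
\end{itemize}
The first two become easy once the loss is recognized as the error of a two-sided Gaussian sketch of $\Lambda^{1/2}$, which is well understood in numerical linear algebra \cite{tyuc,ew}. What remains is the mean squared distance $R$ from a new sample to the span of $n$ earlier ones.

The third question holds the difficulty. The usual route to an equation like \eqref{eq:delta} replaces a random quadratic form by its mean, and then has to control the fluctuations. We avoid that replacement. For each latent direction we build a single random $2\times2$ matrix $C$. The average of $(\det C)^{1/2}$ determines $R$, and the average of $(\det C)^{-1/2}$ determines how much of that direction is learned. Jensen's inequality relates the two, and summing over directions gives
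\be\label{eq:preview}
\left(1-\frac1n\right)\Delta(n)\;\le\; R\;\le\;\Delta(n-1)
\ee
for every $\Lambda$.

The formula \eqref{eq:mrs} and its extensions have been derived several times, by diagrams \cite{mrs,zhang}, by free probability \cite{azp}, and from deterministic equivalents for resolvents \cite{bach,dlm}. The closest work on $R$ itself is that of Derezi\'nski and collaborators \cite{dllm,dr}, which rests on concentration inequalities. To our knowledge, \eqref{eq:preview} and its proof are new.

\sbreak

\noindent The paper is arranged as follows.

In \S\ref{sec:prereq}, we collect the three elementary facts that we need.

In \S\ref{sec:model}, we define the model (\S\ref{sec:setup}), carry out the averages (\S\ref{sec:averaging}), state the result and take its limits (\S\ref{sec:result}), and compare with earlier derivations (\S\ref{sec:compare}). The finite-size theorem is proved entirely in \S\ref{sec:averaging}.

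In \S\ref{sec:discussion}, we look at two ways in which the predictions break down, and in \S\ref{sec:conclusion} we close with an open question.

Appendix~\ref{app:noise} treats the separate contribution of label noise. The proof of \eqref{eq:mrs} does not depend on it.

\section{Prerequisites for the Proof}\label{sec:prereq}

We write $\avg{\cdot}$ for the average over all random variables, $\norm{\cdot}$ for the Frobenius or Euclidean norm, and $B^+$ for the pseudoinverse of $B$. A \textbf{standard Gaussian} matrix has independent $\mathcal N(0,1)$ entries. Statements about the rank of a random matrix hold with probability one.

\subsection{Gaussian Properties}

\begin{enumerate}
\item[\emph{(1)}] If $G$ is standard Gaussian and $(E,E_\perp)$ is a fixed orthogonal matrix, then $GE$ and $GE_\perp$ are independent standard Gaussians. For fixed $B$ and $B'$, we have $\langle\norm{BGB'}^2\rangle=\norm{B}^2\norm{B'}^2$.

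\item[\emph{(2)}] For $k\ge3$, we have $\avg{1/\chi^2_k}=1/(k-2)$. Hence an $m\times n$ standard Gaussian $H$ with $m\ge n+2$ satisfies
\be\label{eq:wishart}
\avg{(H^\top H)^{-1}}=\frac{\id}{m-n-1}\,,\qquad \avg{\norm{H^+}^2}=\frac{n}{m-n-1}\,.
\ee
Indeed, a diagonal entry of $(H^\top H)^{-1}$ is the reciprocal of the squared distance from one column to the span of the others, and that squared distance is $\chi^2_{m-n+1}$. The off-diagonal entries are odd under flipping the sign of a column.
\end{enumerate}

\subsection{Ellipse Properties}

\begin{enumerate}
\item[\emph{(3)}] A positive definite quadratic form $f(s,t)$ with $2\times2$ matrix $C$ satisfies
\be\label{eq:ellipse}
\min_s f(s,1)=\frac{\det C}{f(1,0)}\,,\qquad
\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{f(\cos\vartheta,\sin\vartheta)}=\frac1{\sqrt{\det C}}\,.
\ee
The first identity comes from completing the square. In the second, both sides equal $1/\pi$ times the area of the ellipse $f\le1$.
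\end{enumerate}

\section{Solving the Statistical Model}\label{sec:model}

\subsection{Setup}\label{sec:setup}

Let $\Lambda$ be positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_M>0$, and put $A\equiv\Lambda^{1/2}$. A \textbf{sample} is a draw from $\mathcal N(0,\Lambda)$. The model of \cite{mrs} has three independent ingredients:
\begin{itemize}
\item the training set $x=AG$, where $G$ is an $M\times T$ standard Gaussian;
\item the $N\times M$ feature weights $u$, with independent $\mathcal N(0,\sigma_u^2/M)$ entries;
\item the $1\times M$ teacher $w$, with independent $\mathcal N(0,\sigma_w^2/M)$ entries.
\end{itemize}
The features are $\varphi=ux$ and the labels are $y=wx$. Ridge regression returns the parameters $y\varphi^\top(\gamma\id+\varphi\varphi^\top)^{-1}$, which become $\theta=y\varphi^+$ in the \textbf{ridgeless limit} $\gamma\to0$. Averaging the squared error over a test sample $\xh$ and over $w$ gives the test loss
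\be\label{eq:loss}
\Loss\equiv\frac12\avg{(\theta u\xh-w\xh)^2}
=\frac{\sigma_w^2}{2M}\avg{\norm{A-AG\,(uAG)^+\,uA}^2}.
\ee
The scale of $u$ cancels, so from now on we take $u$ to be standard Gaussian. Unless stated otherwise, we assume
\be\label{eq:range}
2\le n<M\,,\qquad m\ge n+2\,.
\ee

It is convenient to restate \eqref{eq:delta} in terms of the \textbf{effective dimension}
\be
d(\kappa)\equiv\sum_{I=1}^M\frac{\lambda_I}{\lambda_I+\kappa}\,,
\ee
which decreases strictly from $M$ to $0$ as $\kappa$ runs from $0$ to $\infty$. For $0<\mu<M$, equation \eqref{eq:delta} says that
\be\label{eq:delta-d}
d\big(\Delta(\mu)/\mu\big)=\mu\,.
\ee

\subsection{Data and Feature Averaging}\label{sec:averaging}

\subsubsection{The Duality}

Transposing the matrix inside the norm in \eqref{eq:loss} gives the same expression with $(G,u)$ replaced by $(u^\top,G^\top)$. So $\Loss$ is exactly symmetric under $N\leftrightarrow T$, and we may assume that $T=n$ and $N=m$.

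\subsubsection{The Larger Resource}\label{sec:larger}

Fix $x$. Let $\Sp$ be its column span and $P$ the orthogonal projector onto $\Sp$. Choose an orthogonal matrix $(E,E_\perp)$ whose first $n$ columns $E$ span $\Sp$, so that $x=EZ$ with $Z$ invertible. By \emph{(1)}, the matrices $H\equiv uE$ and $H'\equiv uE_\perp$ are independent standard Gaussians.

Since $H$ has full column rank, $x(ux)^+=EH^+$. Inserting $u=HE^\top+H'E_\perp^\top$, we find
\be
A-x(ux)^+uA=E_\perp E_\perp^\top A-EH^+H'E_\perp^\top A\,.
\ee
The two terms have orthogonal ranges, so their squared norms add. Averaging over $H'$ with \emph{(1)} and over $H$ with \emph{(2)} gives $\big(1+\frac{n}{m-n-1}\big)\norm{E_\perp^\top A}^2$. Therefore\footnote{The limit $\gamma\to0$ may also be taken after averaging. The transposition works for any $\gamma>0$, and the ridge replaces $\varphi^+$ by $\varphi^+B$ for a contraction $B$, with $\norm{x\varphi^+Bu}\le\norm{H^+}\norm{u}$. Given $x$, this bound is invariant under rescaling $u$ and so is independent of $\norm{u}$. Its square thus has the finite mean $\langle\norm{H^+}^2\rangle/\langle\norm{u}^{-2}\rangle$, and dominated convergence applies.}
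\be\label{eq:exact}
\Loss=\frac{\sigma_w^2}{2M}\,\frac{m-1}{m-n-1}\,R\,,\qquad
R\equiv\avg{\tr\{\Lambda(\id-P)\}}=\avg{\dist(\xh,\Sp)^2}.
\ee

\subsubsection{The Smaller Resource}\label{sec:smaller}

Set $\kappa\equiv R/(n-1)$, which is positive because $n<M$, and work in an eigenbasis of $\Lambda$. We will show that
\be\label{eq:key}
\avg{P_{II}}\ge\frac{\lambda_I}{\lambda_I+\kappa}\qquad\text{for every } I\,.
\ee

Fix $I$ and write $\lambda=\lambda_I$. Let $X$ be an $M\times(n+1)$ matrix whose columns are independent samples. Its $I$th row is $\sqrt\lambda\,g^\top$, with $g\in\mathbb R^{n+1}$ standard Gaussian, and we call the matrix of its other rows $Y$. Now give $g$ a \textbf{twin}: a standard Gaussian $h\in\mathbb R^{n+1}$ that is independent of $X$. Put
\be
\Sp\equiv\{Xc:\ h\cdot c=0\}\,,\qquad \xh\equiv Xh/\norm{h}\,.
\ee
By \emph{(1)}, for any fixed $h$ the space $\Sp$ is the span of $n$ independent samples, and $\xh$ is one more independent sample. We may therefore use this $\Sp$ and $\xh$ to compute $\avg{P_{II}}$ and $R$.

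Consider the function
\begin{align}
f(s,t)&\equiv\lambda(s^2+t^2)+\min\big\{\norm{Yc}^2:\ g\cdot c=s,\ h\cdot c=t\big\}\label{eq:f-sym}\\
&=\lambda t^2+\min\big\{\norm{Xc}^2:\ g\cdot c=s,\ h\cdot c=t\big\}\,.\label{eq:f-X}
\end{align}
The minimizer depends linearly on $(s,t)$, so $f$ is a positive definite quadratic form. Let $C$ be its matrix. We read off two values from \eqref{eq:f-X}.

\begin{itemize}
\item[\emph{(i)}] The number $f(1,0)$ is the least value of $\norm{z}^2$ over $z\in\Sp$ with $z_I=\sqrt\lambda$. For $z\in\Sp$ we have $z_I=z\cdot Pe_I$, and $\norm{Pe_I}^2=P_{II}$. By Cauchy--Schwarz,
\be\label{eq:read1}
\frac{\lambda}{f(1,0)}=P_{II}\,.
\ee
\item[\emph{(ii)}] Minimizing over $s$ removes the constraint on $g\cdot c$. The vectors $Xc$ with $h\cdot c=1$ fill the affine space $\xh/\norm{h}+\Sp$, so by \emph{(3)},
\be\label{eq:read2}
\frac{\det C}{f(1,0)}=\min_s f(s,1)=\lambda+\frac{\dist(\xh,\Sp)^2}{\norm{h}^2}\,.
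\ee
The distance is independent of $h$, and $\langle\norm{h}^{-2}\rangle=1/(n-1)$ by \emph{(2)}. The right side therefore has mean $\lambda+\kappa$.
\end{itemize}

Now rotate the twins into each other,
\be
(g,h)\;\to\;(g\cos\vartheta+h\sin\vartheta,\ -g\sin\vartheta+h\cos\vartheta)\,.
\ee
This preserves the joint law of $(g,h,Y)$. By \eqref{eq:f-sym} it rotates the form $f$, so it fixes $\det C$ and turns $f(1,0)$ into $f(\cos\vartheta,\sin\vartheta)$. Averaging over $\vartheta$ with \emph{(3)}, we may replace $1/f(1,0)$ by $(\det C)^{-1/2}$ in the means of \eqref{eq:read1} and \eqref{eq:read2}:
\be\label{eq:twin}
\avg{P_{II}}=\lambda\avg{(\det C)^{-1/2}}\,,\qquad
\lambda+\kappa=\avg{(\det C)^{1/2}}\,.
\ee
Jensen's inequality, $\avg{1/\xi}\ge1/\avg{\xi}$ for $\xi>0$, now gives \eqref{eq:key}.

Finally, we sum \eqref{eq:key} in two ways:
\be
n=\sum_I\avg{P_{II}}\ge d(\kappa)\,,\qquad
(n-1)\kappa=\sum_I\lambda_I\big(1-\avg{P_{II}}\big)\le\kappa\,d(\kappa)\,.
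\ee
The one-sided inequality has thus produced a two-sided bound,
\be\label{eq:sandwich}
n-1\le d(\kappa)\le n\,.
\ee
By \eqref{eq:delta-d}, this says that $\Delta(n)/n\le\kappa\le\Delta(n-1)/(n-1)$.

\subsection{The Result}\label{sec:result}

Multiplying the last bound by $n-1$ and recalling \eqref{eq:exact}, we have proved the following.

\medskip
\noindent\textbf{Theorem.} \emph{For every positive definite $\Lambda$, and all $N,T,M$ with $2\le n<M$ and $m\ge n+2$,}
\be\label{eq:theorem}
\boxed{\ \Loss=\frac{\sigma_w^2}{2M}\,\frac{m-1}{m-n-1}\,R\,,\qquad
\left(1-\frac1n\right)\Delta(n)\le R\le\Delta(n-1)\,.\ }
\ee
\medskip

To recover \eqref{eq:mrs}, we only have to see that the shifts by one are harmless. For the prefactor this is immediate, since
\be\label{eq:prefactor}
1\le\frac{m-1}{m-n-1}\left(1-\frac nm\right)\le1+\frac1{m-n-1}\,.
\ee

\subsubsection*{General Data}

The right side of \eqref{eq:delta} is jointly convex in $(\Delta,\mu)$ and decreasing in $\Delta$. Hence $\Delta(\mu)$ is convex, with $\Delta(0)=\tr\Lambda$, and so $\Delta(n-1)\le(1-\frac1n)\Delta(n)+\frac1n\tr\Lambda$. Both $R$ and $\Delta(n)$ are at most $\tr\Lambda$. It follows that $|R-\Delta(n)|\le\frac1n\tr\Lambda$, and that
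\be\label{eq:additive}
\big|\Loss-\LM\big|\le\frac{\Loss_0}{1-n/m}\left(\frac1n+\frac1{m-n-1}\right),\qquad
\Loss_0\equiv\frac{\sigma_w^2\tr\Lambda}{2M}\,.
\ee
Here $\Loss_0$ is the loss of the untrained model $\theta=0$. At any fixed ratio $N/T\ne1$, this proves \eqref{eq:mrs} with an error $O(\Loss_0/n)$, uniformly over all covariances.

For scaling laws the loss is much smaller than $\Loss_0$, so we also want a relative error. Define
\be
\kappa_0\equiv\frac{\Delta(n)}{n}\,,\qquad p_I\equiv\frac{\lambda_I}{\lambda_I+\kappa_0}\,,\qquad v\equiv\sum_Ip_I(1-p_I)\,.
\ee
Since $d(\kappa_0)=n$ and $\kappa\ge\kappa_0$, the bound \eqref{eq:sandwich} gives
\be
1\ge d(\kappa_0)-d(\kappa)=\left(1-\frac{\kappa_0}{\kappa}\right)\sum_Ip_I\,\frac{\kappa}{\lambda_I+\kappa}\ge\left(1-\frac{\kappa_0}{\kappa}\right)v\,.
\ee
Thus, whenever $v>1$,
\be\label{eq:relative}
1-\frac1n\;\le\;\frac{\Loss}{\LM}\;\le\;\left(1+\frac1{m-n-1}\right)\left(1-\frac1v\right)^{-1}.
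\ee

The number $v$ is large unless the spectrum drops abruptly near the index $n$. Precisely, for $1\le j<n$ with $n+j\le M$,
\be\label{eq:v}
v\ge\frac j2\,\frac{\lambda_{n+j}}{\lambda_{n-j}}\,.
\ee
To see this, note that the $p_I\in[0,1]$ are nonincreasing and sum to $n$. So $\sum_{I\le n+j}(1-p_I)\ge j$ and $\sum_{I>n-j}p_I\ge j$, which give $v\ge jp_{n+j}$ and $v\ge j(1-p_{n-j})$. Use the first if $\kappa_0\le\lambda_{n+j}$, and the second otherwise.

In particular, suppose that $N,T,M\to\infty$ at fixed ratios with $n<\min(m,M)$, and that the eigenvalue distribution converges, after rescaling, to any probability law on $(0,\infty)$. Taking $j$ to be a small multiple of $M$ in \eqref{eq:v}, we get $\Loss/\LM=1+O(1/n)$.

\subsubsection*{Power-Law Data}

Now take $\lambda_I=\lambda_+I^{-1-\alpha}$ with $\alpha>0$. The choice $j=\min(\lfloor n/2\rfloor,M-n)$ gives $v\ge j/(2\cdot3^{1+\alpha})$. So, as $n$, $m-n$ and $M-n$ become large at any relative rates,
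\be\label{eq:power-error}
\frac{\Loss}{\LM}=1+O\!\left(\frac1n+\frac1{m-n}+\frac1{M-n}\right),
\ee
with a constant that depends only on $\alpha$.

To evaluate $\Delta(n)$, write $\kappa_0=\lambda_+\ell^{-1-\alpha}$ and compare the monotone sum with an integral:
\be
n=\sum_{I=1}^M\frac1{1+(I/\ell)^{1+\alpha}}=\ell\,J(M/\ell)+O(1)\,,\qquad
J(t)\equiv\int_0^t\frac{dz}{1+z^{1+\alpha}}\,.
\ee
The function $J(t)/t$ decreases from $1$ to $0$. If $n\to\infty$ and $n/M\to\rho\in[0,1)$, then $M/\ell$ tends to the solution $t_\rho$ of $J(t)/t=\rho$, where $t_0=\infty$. Hence $\ell\sim n/J(t_\rho)$, and
\be\label{eq:power}
\Delta(n)\sim\lambda_+\,J(t_\rho)^{1+\alpha}\,n^{-\alpha}\,.
\ee
For $n\ll M$ and $m-n\to\infty$, this gives the \textbf{scaling law}
\be
\Loss\sim\frac{\sigma_w^2\lambda_+k}{2M}\,\frac{n^{-\alpha}}{1-n/m}\,,\qquad
k\equiv J(\infty)^{1+\alpha}=\left[\frac{\pi/(1+\alpha)}{\sin\big(\pi/(1+\alpha)\big)}\right]^{1+\alpha}.
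\ee
Increasing the larger resource alone leads to a \textbf{plateau} at the height $\sigma_w^2R/2M$. At the other end, $\rho\to1$, the expansion $J(t)/t\approx1-t^{1+\alpha}/(2+\alpha)$ gives $J(t_\rho)^{1+\alpha}\sim(2+\alpha)(1-\rho)$. These are the two regimes between which the closed-form approximation of \cite{mrs} interpolates.

\subsection{Comparing to Other Methods}\label{sec:compare}

MRS \cite{mrs} expand the resolvent, keep the planar diagrams, resum them and send the ridge to zero. Zhang \cite{zhang} extends this to any ridge, and both papers observe the duality. Atanasov, Zavatone-Veth and Pehlevan \cite{azp} give a compact derivation from the $S$-transform, taking the asymptotic rules of free probability as input.

Among the rigorous treatments, Bach \cite{bach} starts from the Marchenko--Pastur theorem and deterministic equivalents for products of resolvents. He assumes a limiting spectrum with compact support in $(0,\infty)$, which excludes the power law. The dimension-free estimates of Cheng and Montanari \cite{cm}, and those of Defilippis, Loureiro and Misiakiewicz \cite{dlm} for random features with a positive ridge, do reach power laws, through long concentration arguments. These works also handle non-Gaussian data and fixed teachers, which we do not.

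The calculation in \S\ref{sec:larger} is not ours. The matrix $AG(uAG)^+uA$ is the generalized Nystr\"om approximation of $A$, and the same steps appear in the analysis of Tropp, Yurtsever, Udell and Cevher \cite{tyuc}. Epperly and Webber \cite[\S4]{ew} state the identity \eqref{eq:exact} in that language and note the role of transposition. The least-squares version is in \cite{bp}.

In that literature, $R$ is the mean squared error of the randomized singular value decomposition. Derezi\'nski, Liang, Liao and Mahoney \cite{dllm} proved $R\approx\Delta(n)$, and Derezi\'nski and Rebrova \cite{dr} proved an approximate two-sided version of \eqref{eq:key}. Both results use concentration of quadratic forms, and both require $n$ to be below the stable rank $\tr\Lambda/\lambda_1$. For the power law, that rank stays bounded as $M\to\infty$.

The new step here is the pair of exact identities \eqref{eq:twin}, which takes the place of all these estimates. Two older ideas are related to it. Adding one sample and then using symmetry and convexity is the method of Mourtada and Rosasco \cite{mr}, who obtain upper bounds for ridge regression. And for $\Lambda=\id$, the identities \eqref{eq:twin} agree with Wilks's classical result that the square root of a $2\times2$ beta determinant is beta distributed \cite{wilks}.

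\section{Discussion of Results}\label{sec:discussion}

\subsection{When the Latent Space Runs Out}

Nothing in \S\ref{sec:averaging} required $m<M$, so \eqref{eq:theorem} still holds after one resource exceeds the latent dimension. If both $N\ge M$ and $T\ge M$, then $u$ has full column rank and $x$ has full row rank. In that case $x(ux)^+u=xx^+u^+u=\id$, and the loss is exactly zero. This is the breakdown of scaling laws described in \cite{mrs}.

\subsection{When the Spectrum Has a Cliff}

The bounds \eqref{eq:theorem} and \eqref{eq:additive} hold for every spectrum, but the ratio $\Loss/\LM$ is close to one only under some condition such as $v\gg1$. This limitation belongs to the formula itself.

Fix any sizes obeying \eqref{eq:range}. Let $n-1$ eigenvalues equal $L$ and let the others equal $1$. Then $d(M-n)\le n$, so $\Delta(n)\le n(M-n)$ for all $L$. On the other hand,
\be
R=\avg{\min\big\{L\norm{G_1c}^2+\norm{G_2c}^2:\ c\in\mathbb R^{n+1},\ c_1=1\big\}},
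\ee
where $G_1$ and $G_2$ are independent standard Gaussians with $n-1$ and $M-n+1$ rows. As $L\to\infty$, the minimum increases to the minimum of $\norm{G_2c}^2$ over those $c$ that also lie in the uniformly random plane $\ker G_1$. This limit has the law of $\chi^2_{M-n}/\beta$, where $\beta$ is the squared length of the projection of $e_1$ on the plane and is independent of the numerator. Since $\beta\sim\mathrm{Beta}(1,\frac{n-1}2)$ has positive density at zero, $R\to\infty$. So $\Loss/\LM$ is unbounded over covariances at every size.

\section{Conclusion and Future Directions}\label{sec:conclusion}

The test loss of the MRS model follows from a transposition, an inverse chi-squared moment and a rotation. The only inequality in the finite-size argument is the use of Jensen's inequality after \eqref{eq:twin}. Its total cost is to move the effective dimension by at most one, whatever the spectrum.

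\subsubsection*{A Sharper Lower Bound?}

For $\Lambda=\id$ we have $R=M-n=\Delta(n)$. We suspect that $R\ge\Delta(n)$ always holds, so that the factor $1-1/n$ in \eqref{eq:theorem} could be dropped, but we have not proved this.

\appendix

\section{The Noise Term}\label{app:noise}

If the training labels carry independent noise of variance $\sigma_\epsilon^2$, the loss acquires the additional term
\be
\Loss_\epsilon=\frac{\sigma_\epsilon^2}{2}\avg{\norm{\varphi^+uA}^2}.
\ee
MRS compute it when $T>\min(N,M)$. When $T<\min(N,M)$, they interpolate between limiting regimes for power-law data. Here we give exact formulas, and then evaluate the one remaining unknown for the power law.

\subsection{Exact Formulas}

\subsubsection*{The Underparameterized Regime}

Let $r\equiv\min(N,M)\le T-2$. Write $uA=ZE^\top$, where $Z$ has rank $r$ and $E$ has $r$ orthonormal columns. Then $\varphi^+uA=(E^\top G)^+E^\top$, and \emph{(2)} gives
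\be
\Loss_\epsilon=\frac{\sigma_\epsilon^2}{2}\,\frac{r}{T-r-1}\,.
\ee

\subsubsection*{The Overparameterized Regime}

Let $T<M$ and $T\le N-2$. Put $S\equiv x^\top x$, $c\equiv x^+\xh$, $D\equiv\dist(\xh,\Sp)^2$ and $V\equiv\langle\norm{c}^2\rangle$. In the notation of \S\ref{sec:larger},
\be
\varphi^+uA=x^+A+Z^{-1}H^+H'E_\perp^\top A\,.
\ee
By \emph{(1)} and \emph{(2)}, its mean squared norm is $V+\avg{D\tr S^{-1}}/(N-T-1)$.

Another rotation evaluates the second term. Let $\Gamma$ be the inverse Gram matrix of the columns $(\xh,x)$, indexed from $0$. Block inversion gives
\be
\Gamma_{00}=1/D\,,\qquad\Gamma_{0j}=-c_j/D\,,\qquad\Gamma_{jj}=(S^{-1})_{jj}+c_j^2/D\,.
\ee
Rotating columns $0$ and $j$ through an angle $\vartheta$ preserves their law, and along this rotation
\be
\frac12\frac{d^2}{d\vartheta^2}\log\Gamma_{00}
=\frac{\Gamma_{jj}}{\Gamma_{00}}-1-\frac{2\Gamma_{0j}^2}{\Gamma_{00}^2}
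=D\,(S^{-1})_{jj}-1-c_j^2\,.
\ee
The left side integrates to zero over a period. Hence $\avg{D\tr S^{-1}}=T+V$, and
\be\label{eq:noise-exact}
\Loss_\epsilon=\frac{\sigma_\epsilon^2}{2}\left(V+\frac{T+V}{N-T-1}\right).
\ee

\subsection{Power-Law Data}

Take the power-law spectrum, with $n=T\to\infty$ and $T/M\to\rho<1$, and abbreviate $\Delta=\Delta(T)$. From \S\ref{sec:result} we know that $v\asymp T$ and $R\asymp\Delta\asymp T\lambda_T$. We will show that
\be\label{eq:V}
V=\frac Tv-1+O(T^{-1/2})\,.
\ee
The idea is that $1+V$ is the derivative at $\gamma=0$ of
\be
R_\gamma\equiv\avg{\min_b\left\{\norm{\xh-xb}^2+\gamma\big(1+\norm{b}^2\big)\right\}}.
\ee
Indeed, the minimum equals $D+\gamma(1+\norm{c}^2)-\gamma^2c^\top(S+\gamma\id)^{-1}c$, so
\be\label{eq:secant}
0\le1+V-\frac{R_\gamma-R_0}{\gamma}\le\gamma\avg{c^\top S^{-1}c}.
\ee
We estimate the difference quotient and the remainder in turn, at $\gamma=\tau\Delta$ with $0\le\tau\le1$.

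\medskip
\noindent\emph{(i)} \textbf{The difference quotient.} A ridge acts like many small extra eigenvalues, as observed for example in \cite{kls}. Appending $K$ eigenvalues $\gamma/K$ to $\Lambda$ adds to the Gram matrix of $(\xh,x)$ a matrix that tends to $\gamma\id$ in mean square. The squared distance $D$ is a continuous function of the Gram matrix and is bounded by its corner entry. So $R\to R_\gamma$ as $K\to\infty$, and \eqref{eq:sandwich} becomes
\be
T-1\le d(\kappa_\gamma)+\gamma/\kappa_\gamma\le T\,,\qquad\kappa_\gamma\equiv R_\gamma/(T-1)\,.
\ee
Here and below, $\kappa_0$ keeps its meaning $\Delta/T$, and at $\gamma=0$ we read $\kappa_\gamma$ as $\kappa$. Put $\omega\equiv\kappa_\gamma/\kappa_0$ and $\psi(\omega)\equiv\omega\,d(\kappa_0\omega)/T$. Then $\omega\ge1$, and
\be
\tau\le\omega-\psi(\omega)\le\tau+\omega/T\,.
\ee
Direct differentiation gives $\psi(1)=1$, $\psi'(1)=1-v/T$, and $-2\le\psi''\le0$ on $[1,\infty)$. Therefore
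\be
0\le\omega-\psi(\omega)-\frac vT(\omega-1)\le(\omega-1)^2\,.
\ee
Since $v\asymp T$, these two displays give first $\omega-1=O(\tau+1/T)$, and then $\omega-1=\tau T/v+O(\tau^2+1/T)$. As $R_\gamma=(1-1/T)\Delta\omega$, we conclude for $\tau>0$ that
\be\label{eq:quotient}
\frac{R_\gamma-R_0}{\gamma}=\frac Tv+O\!\left(\tau+\frac1{T\tau}\right).
\ee

\medskip
\noindent\emph{(ii)} \textbf{The remainder.} Let $\xi_I^\top$ be the $I$th row of $x$, and put $S_I\equiv S-\xi_I\xi_I^\top$. Then $P_{II}=\xi_I^\top S^{-1}\xi_I$ and $S^{-1}\xi_I=(1-P_{II})S_I^{-1}\xi_I$. It follows that $\norm{S^{-1}\xi_I}^2\le\opnorm{S_I^{-1}}P_{II}(1-P_{II})$, and so
\be\label{eq:remainder}
\avg{c^\top S^{-1}c}=\sum_I\lambda_I\avg{\xi_I^\top S^{-3}\xi_I}
\le\sum_I\lambda_I\avg{\opnorm{S_I^{-1}}^2(1-P_{II})}.
\ee
We now use one standard tail bound \cite[Prop.~10.4]{hmt}: a $(T+q)\times T$ standard Gaussian $H$ with $q\ge4$ satisfies
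\be
\Pr\left(\opnorm{H^+}\ge\frac{e\sqrt{T+q}}{q+1}\,t\right)\le t^{-q}\qquad\text{for all }t\ge1\,.
\ee
Take $q=\lceil\delta T\rceil$, with $\delta>0$ fixed and small enough that $T+q<M$. Keeping $T+q$ of the first $T+q+1$ rows of $x$, none of them the $I$th, we have $S_I\succeq\lambda_{T+q+1}H^\top H$ for such an $H$. Thus $\opnorm{S_I^{-1}}=O(\zeta_I^2/\Delta)$, where $\Pr(\zeta_I\ge t)\le t^{-q}$ for $t\ge1$. Splitting each average in \eqref{eq:remainder} according to whether $\zeta_I\le2$ gives
\be
\avg{c^\top S^{-1}c}=O\!\left(\frac{R+2^{-q}\tr\Lambda}{\Delta^2}\right)=O(1/\Delta)\,.
\ee

\medskip
The right side of \eqref{eq:secant} is therefore $O(\tau)$, and the choice $\tau=T^{-1/2}$ in \eqref{eq:quotient} proves \eqref{eq:V}.

When $T\ll M$, comparison with an integral and integration by parts give
\be
v\sim\ell\int_0^\infty\frac{z^{1+\alpha}\,dz}{(1+z^{1+\alpha})^2}=\frac{\ell\,J(\infty)}{1+\alpha}\sim\frac{T}{1+\alpha}\,,
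\ee
so that $V\to\alpha$. If also $N-T\to\infty$, then \eqref{eq:noise-exact} yields the expression of MRS,
\be
\Loss_\epsilon\sim\frac{\sigma_\epsilon^2}{2}\left(\alpha+\frac1{N/T-1}\right).
\ee
For $0<\rho<1$, equations \eqref{eq:noise-exact} and \eqref{eq:V} take the place of their interpolation.

\end{document}
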